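# Which linear, translation-invariant models permit in-sample forecasting, and the price of not knowing the model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear, translation-invariant models for a log-density observed on a run-off triangle. Suppose that, on triangles of all small sizes, forecast errors away from the far edges of the square are bounded by a fixed multiple of the fitting error. We prove that the model then satisfies a partial differential equation. For models generated by local effects, or invariant under changes of the time unit, the property holds exactly when the equation can be chosen hyperbolic, with characteristics between the age and cohort axes. We then construct one estimator for all such hyperbolic models of order $k$. It uses known bounds on the coefficients and on the Hölder norm of the log-density, of order $\beta>1/2$. Away from the far edges it attains the one-dimensional minimax rate for the density and the root-$n$ rate for the mass of convex sets, without knowing the model. For the whole reserve it attains the minimax rate $n^{-(\beta+1)/(2\beta+4k)}$. The worst-case rate for a known model of order $k\ge2$ is $n^{-(\beta+1)/(2\beta+2k)}$.

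## 1. Introduction

In-sample forecasting, in the terminology of Mammen et al. (2015) and Lee et al. (2015), fits a structured function where there are data and lets the structure supply its values elsewhere. In the standard setting $x$ is a cohort, $y$ is an age or a delay, and $t=x+y$ is calendar time. The past and the future are
$$I=\{(x,y):x,y\ge0,\ x+y\le1\},\qquad \tilde I=[0,1]^2\setminus I .$$
A positive function $f=e^g$ on the square is normalised by $\int_If=1$, and we observe $n$ independent points with density $f$ on $I$. The targets are $f$ on $\tilde I$ and the masses $A(S)=\int_Sf$ for $S\subset\tilde I$. An estimate of $nA(S)$ forecasts the number of events in $S$. We call $A(\tilde I)$ the reserve.

The theory has so far been developed one model at a time. Mammen et al. (2015) treated the continuous chain ladder $f=f_1(x)f_2(y)$, Lee et al. (2015) added a seasonal effect, and Lee et al. (2017) introduced operational time. Lee et al. (2018) extended the multiplicative theory to general supports. These papers obtain one-dimensional rates for a model that is given in advance. For the multiplicative model on the triangle, limit theorems for integrals are available from the theory of random truncation under integrability conditions, see Woodroofe (1985) and Stute and Wang (2008).

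Lee et al. (2018) conclude by anticipating many more structured models and asking for a general rule to choose among them. This raises two questions. Which models permit in-sample forecasting at all? How much is lost by not knowing which of them holds? We study both for models that are linear in $g$ and translation invariant.

Our answer to the first question is hyperbolicity. We assume no components and no equation, only that forecast errors are controlled by fitting errors on triangles of all small sizes. This forces a differential equation. If the model is generated by local effects, or does not depend on the unit of time, we obtain an exact characterisation. The hyperbolic polynomials that appear are classical. Gårding (1951) showed that they characterise well-posed Cauchy problems, and Lax (1956) found their form in two variables. Here the equation itself is a conclusion.

The second question has different answers in different parts of the future. For hyperbolic models of order $k\ge2$ with bounded coefficients, and log-densities in a Hölder ball of order $\beta>1/2$, the minimax rates are as follows. Here $\tilde I_r=\tilde I\cap[0,r]^2$ with $1/2<r<1$.

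| Target | Known model, worst case | Unknown model |
|---|---|---|
| $f$, uniformly on $\tilde I_r$ | $(\log n/n)^{\beta/(2\beta+1)}$ | $(\log n/n)^{\beta/(2\beta+1)}$ |
| $A(S)$, convex $S\subset\tilde I_r$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $f$, uniformly on $\tilde I$ | $n^{-\beta/(2\beta+2k)}$ | $n^{-\beta/(2\beta+4k)}$ |
| reserve $A(\tilde I)$ | $n^{-(\beta+1)/(2\beta+2k)}$ | $n^{-(\beta+1)/(2\beta+4k)}$ |

A single plug-in estimator attains the whole last column. It needs no separation between the candidate models and no identifiability of their components.

The closest work on unknown structure lies outside the forecasting literature. Goldenshluger and Lepski (2009) adapt to unknown directions in additive multi-index models within the observed region. Juditsky and Nemirovski (2009) filter and predict signals governed by an unknown convolution filter, at a small price when that filter has parametric accuracy. Harchaoui et al. (2018) and Ostrovskii (2024) sharpen this for finite-dimensional shift-invariant models. From this line of work we take the idea of multiplying annihilating operators. Our models are infinite-dimensional, and our forecasts reach the edges where the information runs out. That a union of classes is governed by differences between members of distinct classes is a general principle, see Cai and Low (2004).

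Section 2 gives the characterisation, Section 3 the algorithm and Section 4 its asymptotic theory. Section 5 discusses the scope of the results. The proofs are in the Appendix.

## 2. Models that permit in-sample forecasting

A *model* is a linear space $\mathcal M$ of continuous real functions on $\mathbb R^2$ that is invariant under translations. We call it an *in-sample forecaster* if for every $r<1$ there is a constant $B_r$ such that
$$\sup_{[0,r\varepsilon]^2}|g|\le B_r\sup_{\varepsilon I}|g|\qquad\text{for all }g\in\mathcal M,\ 0<\varepsilon\le1. \tag{2.1}$$
Applied to the difference between a fit and the truth, (2.1) says that the forecast inherits the accuracy of the fit, however short the observation period. The chain ladder has $B_r=3$, because $g(x,y)=g(x,0)+g(0,y)-g(0,0)$.

For a polynomial $P(\zeta_1,\zeta_2)$ write $P(D)=P(\partial_x,\partial_y)$. Let $\mathcal M_P$ be the model of all continuous solutions of $P(D)g=0$, in the sense of distributions. For $0\le c\le1$ put
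$$v_c=(c,1-c),\qquad V_c(\zeta)=c\zeta_1+(1-c)\zeta_2 .$$
The direction $v_0$ follows a cohort and $v_1$ follows a fixed age.

**Theorem 2.1.** *Every in-sample forecaster is contained in $\mathcal M_P$ for some real polynomial $P$ whose part of highest degree is $V_{c_1}\cdots V_{c_k}$, with $c_1,\dots,c_k\in[0,1]$.*

The lower-order terms also matter. For $k\ge1$ and $\Lambda\ge0$, let $\mathcal H(k,\Lambda)$ consist of the real polynomials
$$P=V_{c_1}\cdots V_{c_k}+\sum_{J\subsetneq\{1,\dots,k\}}a_J\prod_{j\in J}V_{c_j} \tag{2.2}$$
with $c_j\in[0,1]$ and $\sum|a_J|\le\Lambda$. The $c_j$ need not be distinct. In this paper *hyperbolic* means belonging to some $\mathcal H(k,\Lambda)$.

A function is a *local effect* if its support meets every strip $\{|t|\le T\}$ in a compact set. An effect on a bounded range of cohorts or ages is an example. A model is *generated by local effects* if these are dense in it for locally uniform convergence.

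**Theorem 2.2.** *(a) Suppose that $\mathcal M$ is generated by local effects, or is invariant under $g\mapsto g(\varepsilon\,\cdot)$ for all $\varepsilon>0$. Then $\mathcal M$ is an in-sample forecaster if and only if $\mathcal M\subset\mathcal M_P$ for some hyperbolic $P$. In the second case one can take $P=V_{c_1}\cdots V_{c_k}$.*

*(b) For a non-constant real polynomial $P$, the model $\mathcal M_P$ is an in-sample forecaster if and only if $P$ is a constant multiple of a hyperbolic polynomial.*

The smooth solutions for $P=V_{c_1}\cdots V_{c_k}$ are the functions
$$g=\sum_c\ \sum_{0\le i<\mu_c}t^i\,a_{c,i}(x-ct),$$
where $\mu_c$ is the multiplicity of $c$. For distinct directions see Buhmann and Pinkus (1999). Thus an in-sample forecaster that does not depend on the unit of time must be built from finitely many one-dimensional components.

Some hyperbolic models are the following.

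- The chain ladder $a(x)+b(y)$ has $P=V_0V_1$.
- Cohort-specific age slopes, $a(x)+b(y)+y\,d(x)$, give $P=V_0^2V_1$.
- A shifting age profile, $a(x)+b(y-\kappa x)$ with $\kappa>0$, gives $P=V_0V_{1/(1+\kappa)}$.
- A fading cohort effect, $a(x)e^{-\kappa y}+b(y)$, gives $P=V_0V_1+\kappa V_1$.

The age-period-cohort model is not hyperbolic, because of its factor $\zeta_1-\zeta_2$. Nor is the model of harmonic functions, although there the past identifies the future. The polynomial $\zeta_2^2-\zeta_1$ has an admissible leading part and an inadmissible lower-order term.

## 3. An algorithm that does not know the model

The difference of solutions of two equations in $\mathcal H(k,\Lambda)$ solves the product equation, which belongs to $\mathcal H(2k,(1+\Lambda)^2-1)$. Lemma A.1 therefore gives, for $0<\delta\le1/8$,
$$\sup_{[0,1-3\delta]^2}|g-g'|\le C(k,\Lambda)\,\delta^{1-2k}\sup_I|g-g'| . \tag{3.1}$$
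The constant is uniform even when directions merge. So any hyperbolic fit of order $k$ that is accurate in the past is accurate away from the far edges, whether or not it uses the correct equation. To obtain sharp rates we measure the fit by averages along thin strips.

Fix $k\ge1$, $\Lambda\ge0$, $\beta>1/2$ and $L\ge1$. We make two assumptions on $g=\log f$.

**(A1)** On $[0,1]^2$, the derivatives of $g$ of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$. Those of the highest order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

**(A2)** There is an unknown $P\in\mathcal H(k,\Lambda)$ with $P(D)g=0$ on $(0,1)^2$.

Models of lower order are included, since $P$ can be multiplied by $V_0$. Let $\mathcal G$ be the class of functions satisfying (A1) and (A2), and let $\mathcal F=\{e^g:g\in\mathcal G,\ \int_Ie^g=1\}$. For a single given polynomial $P$, define $\mathcal G_P$ and $\mathcal F_P$ in the same way.

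Put $m=2k$. Let $\delta_n$ and $h_n$ be the largest integer powers of $2$ not exceeding $n^{-1/(2\beta+2m)}$ and $(\log n/n)^{1/(2\beta+1)}$, respectively. Let $\rho$ and $h$ range over the powers of $2$ with $\delta_n\le\rho\le1/8$ and $h_n\le h\le\rho$. We take $n$ large enough for such pairs to exist.

Choose a smooth kernel $K$ supported in $\frac12I$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. Write $K_h=h^{-2}K(\cdot/h)$ and
$$T_\rho=\{z=(x,y)\in I:\ x+y\ge1-\rho,\ 2\rho\le\min(x,y)\le4\rho\}.$$
Let $\Psi(\rho,h)$ consist of the functions
$$\psi(z')=\rho^{-1}\int_0^aK_h(z-\theta v_c-z')\,d\theta,\qquad z\in T_\rho,\ a\in[0,\rho],\ c\in[0,1].$$
They are supported in $I$. Define
$$\ell(\rho,h)=1+\log_2(\rho/h)+\min\{\log_2(1/\rho),\ \log_2(\rho/\delta_n)\},$$
$$\|u\|_*=\max_{\rho,h}\Big(\frac{n\rho h}{\ell(\rho,h)}\Big)^{1/2}\sup_{\psi\in\Psi(\rho,h)}\Big|\int\psi u\Big| .$$

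**Algorithm H:**

1. Cut $I$ into $N^2$ congruent triangles similar to $I$, where $N=\lfloor\sqrt n/\log n\rfloor$. Independently of the data, draw $n'$ from the Poisson law with mean $n/2$. Let $\nu_E$ be the number of the first $\min(n,n')$ observations in the cell $E$.
2. With $\gamma$ denoting Euler's constant, define $\tilde g$ on $E$ as $\sum_{i=1}^{\nu_E}i^{-1}-\gamma-\log(n|E|/2)$, truncated to $[-L-1,L+1]$.
3. Let $\hat g$ minimise $\|\tilde g-g'\|_*$ over $g'\in\mathcal G$.
4. Put $\hat f=e^{\hat g}$ and $\hat A(S)=\int_S\hat f$.

The class $\mathcal G$ is compact in the uniform norm, so a measurable minimiser exists. Step 3 is a convex problem for each $P$, combined with a search over a compact finite-dimensional set of polynomials. Fitting in a multiscale norm goes back to Nemirovski (1985), and multiscale families of thin strips were used for detection by Arias-Castro et al. (2005).

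## 4. Asymptotic theory

All bounds below hold for sufficiently large $n$. The constants depend only on $k,\Lambda,\beta,L,K$ and, where it appears, $r$. The first theorem shows that not knowing the model costs at most a constant factor away from the far edges.

**Theorem 4.1.** *Let $1/2<r<1$. Uniformly over $f\in\mathcal F$,*
$$\mathrm E\sup_{\tilde I_r}|\hat f-f|\le C\Big(\frac{\log n}n\Big)^{\frac\beta{2\beta+1}},\qquad \mathrm E\sup_{S\subset\tilde I_r\text{ convex}}|\hat A(S)-A(S)|\le\frac C{\sqrt n}.$$
*Both rates are minimax. They cannot be improved even if $f$ is known to depend on $x$ only and $S$ is a fixed convex set of positive area.*

So $\hat f$ has the plug-in property of Bickel and Ritov (2003) outside the support of the data. The next theorem covers the whole future.

**Theorem 4.2.** *(a) Uniformly over $f\in\mathcal F$,*
$$\mathrm E\sup_{\tilde I}|\hat f-f|\le Cn^{-\frac\beta{2\beta+4k}},\qquad \mathrm E\sup_{S\subset\tilde I\text{ convex}}|\hat A(S)-A(S)|\le Cn^{-\frac{\beta+1}{2\beta+4k}}.$$
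*Both rates are minimax over $\mathcal F$, the second already for $S=\tilde I$. This includes the case $\Lambda=0$.*

*(b) Let $k\ge2$ and let $P\in\mathcal H(k,\Lambda)$ be known. Run Algorithm H with $m=k$ and $\mathcal G_P$. Then the bounds in (a) hold over $\mathcal F_P$ with $2k$ in place of $4k$. For $P=V_0^k$ these rates are minimax.*

For example, when $k=\beta=2$, every known model allows the rate $n^{-3/8}$ for the reserve. No procedure that must choose among the models, by tests or otherwise, improves on $n^{-1/4}$ uniformly.

Finally, hyperbolicity is necessary for root-$n$ forecasts even when the equation is known.

**Theorem 4.3.** *Let $P\ne0$ be a real polynomial with $P(0)=0$ that is not a constant multiple of a hyperbolic polynomial. Then there is $r\in(1/2,1)$ such that, for $S=(1/2,r]^2$,*
$$\sqrt n\ \inf_{\bar A}\ \sup_{f\in\mathcal F_P}\mathrm E|\bar A-A(S)|\longrightarrow\infty,$$
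*where the infimum is over all estimators.*

The condition $P(0)=0$ says that the model contains the normalising constants. Under this condition, Theorems 2.2, 4.1 and 4.3 show that three properties of $\mathcal M_P$ are equivalent: the inequality (2.1), hyperbolicity of $P$ up to a constant factor, and root-$n$ estimability of $A(S)$ for all $r<1$ and all convex $S\subset\tilde I_r$.

## 5. Concluding remarks

Within the hyperbolic class, selecting the correct model is unnecessary for rate-optimal forecasts away from the far edges. For the whole reserve, uncertainty about the model doubles its effective order. The lower bound comes from the youngest cohorts, where two models can agree to high order on the short observed histories and separate later.

The results have several restrictions. The operational time model is nonlinear and is not covered. The seasonal model is excluded because (2.1) is also required on triangles shorter than one season. For a model outside the cases of Theorem 2.2 we obtain only the leading part of the equation. Algorithm H uses $k,\Lambda,\beta$ and $L$, and we have determined rates but not limit distributions.

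## Appendix

We write $\|\mu\|$ for the total variation norm of a measure, and put $\lambda=\zeta_2$ and $\xi=\zeta_1-\zeta_2$. Then $\zeta\cdot z=\lambda t+\xi x$ and $V_c=\lambda+c\xi$. A polynomial with leading part $V_{c_1}\cdots V_{c_m}$ is monic in $\lambda$, so it factors as $\prod_{j=1}^m(\lambda-\lambda_j(\xi))$. We also write $\alpha_i=\operatorname{Re}\zeta_i$.

### A.1. Two inequalities for hyperbolic equations

For $0<\delta\le1/8$ let
$$Q_\delta=\{(x,y):\ x,y\le1-3\delta,\ x+y\ge1-\delta\}.$$
Both coordinates of a point of $Q_\delta$ are at least $2\delta$.

**Lemma A.1.** *Let $P\in\mathcal H(m,\Lambda)$, and let $u$ be a continuous solution of $P(D)u=0$ on an open set $\Omega$. There is $C=C(m,\Lambda)$ with the following properties.*

*(a) If $Q_\delta\subset\Omega$, then $\sup_{Q_\delta}|u|\le C\delta^{1-m}\sup_{Q_\delta\cap I}|u|$.*

*(b) If $0<\rho\le1$ and $z-\rho I\subset\Omega$, then*
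$$|u(z)|\le\frac C\rho\ \sup_{0\le a\le\rho,\ 0\le c\le1}\Big|\int_0^au(z-\theta v_c)\,d\theta\Big| .$$

*Proof.* We construct an analogue of the chain-ladder identity. Fix $\xi\in\mathbb C$. For large real $\lambda$,
$$\int_0^\infty e^{-\lambda s}\sum_je^{s\lambda_j(\xi)}\,ds=\frac{\partial_\lambda P}P=\sum_j\frac1{V_{c_j}}+\partial_\lambda\log\Big(1+\sum_Ja_J\prod_{j\notin J}\frac1{V_{c_j}}\Big).$$
Expand the logarithm as a power series in the variables $1/V_{c_j}$, and put $R=1+2\Lambda$. When all variables equal $1/R$, the majorant series is at most $\log2$. Hence the coefficients of degree $i$ have absolute sum at most $R^i$. For $\theta$ uniform on the probability simplex in $\mathbb R^i$,
$$\frac1{V_{c_{j_1}}\cdots V_{c_{j_i}}}=\int_0^\infty e^{-\lambda s}\frac{s^{i-1}}{(i-1)!}\,\mathrm E\exp\Big(-s\xi\sum_l\theta_lc_{j_l}\Big)ds .$$
Differentiation in $\lambda$ multiplies the integrand by $-s$. By uniqueness of Laplace transforms,
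$$\sum_je^{s\lambda_j(\xi)}=\sum_{i\ge0}s^i\int_0^1e^{-sc\xi}\,\pi_i(dc).$$
Here the $\pi_i$ are signed measures not depending on $\xi$, with $\|\pi_0\|=m$ and $\|\pi_i\|\le R^i/(i-1)!$ for $i\ge1$.

Let $p_s$ be the image of $\sum_is^i\pi_i$ under $c\mapsto sv_c$. Then
$$\int e^{-\zeta\cdot w}p_s(dw)=\sum_je^{-s(\lambda-\lambda_j(\xi))},\qquad\|p_s\|\le m+Rse^{Rs}\le me^{2Rs}.$$
For $\tau>0$ define measures $d_l$ and $q_l$ by the following formal power series, with convolution as the product:
$$\sum_{l\ge0}d_lX^l=\exp\Big(-\sum_{i\ge1}\frac{p_{i\tau}}iX^i\Big),\qquad\sum_{l\ge0}q_lX^l=\exp\Big(\sum_{i\ge1}\frac{p_{i\tau}}iX^i\Big).$$
Both $d_l$ and $q_l$ are supported on $\{l\tau v_c:0\le c\le1\}$. Comparison with $(1-e^{2R\tau}X)^{-m}$ gives
$$\|d_l\|,\ \|q_l\|\le\binom{l+m-1}{m-1}e^{2Rl\tau}. \tag{A.1}$$

By Newton's identities, $d_l=0$ for $l>m$, and $\Delta=\sum_{l=0}^md_l$ has Laplace transform
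$$\prod_j\big(1-e^{-\tau(\lambda-\lambda_j(\xi))}\big).$$
Its quotient by $P$ is a symmetric entire function of the numbers $\lambda-\lambda_j(\xi)$, so it is entire on $\mathbb C^2$.

We use Theorem 7.3.2 of Hörmander (1983): if the transform of a compactly supported distribution $\Delta$, divided by $P$, is entire, then $\Delta=P(D)F$ for a distribution $F$ supported in the convex hull of the support of $\Delta$. That hull lies in $m\tau I$. Consequently
$$(\Delta*u)(z)=0\qquad\text{whenever }z-m\tau I\subset\Omega. \tag{A.2}$$

For (a), take $\tau=\delta/m$. On $(-\infty,1-3\delta]^2$ let $\bar u=u$ where $t>1-\delta$ and $\bar u=0$ elsewhere. By (A.2), the function $e=\Delta*\bar u$ vanishes unless $1-\delta<t\le1$. It is bounded by $C\sup_{Q_\delta\cap I}|u|$.

The two formal series are mutually inverse, so $\bar u=\sum_lq_l*e$. At a given point at most $m$ terms are nonzero, and they have $l\tau\le2$. Now (A.1) gives (a).

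For (b), note that $d_l$ is a finite combination of products $p_{i_1\tau}*\cdots*p_{i_j\tau}$ with $i_1+\dots+i_j=l$. It is therefore the image under $c\mapsto l\tau v_c$ of a measure $\sum_i\tau^i\pi_{l,i}$. The $\pi_{l,i}$ do not depend on $\tau$, and $\sum_i\|\pi_{l,i}\|\le C$ for $l\le m$. For $0<\tau\le\rho/m$, (A.2) becomes
$$u(z)=-\sum_{l=1}^m\sum_{i\ge0}\tau^i\int u(z-l\tau v_c)\,\pi_{l,i}(dc).$$
Average this over $\tau\in(0,\rho/m)$. Since $\tau^i$ is monotone and at most one, the second mean value theorem bounds $|\int_0^{\rho/m}\tau^iu(z-l\tau v_c)\,d\tau|$ by twice the supremum in (b). ∎

### A.2. Exponential solutions

The next lemma is essentially the classical criterion of Gårding (1951) and Lax (1956). We prove the form that we need.

**Lemma A.2.** *Let $P$ be a complex polynomial of degree $k\ge1$. Either $P$ is a constant multiple of a polynomial (2.2) with complex $a_J$, or there are $r\in(1/2,1)$, $\kappa,p>0$ and zeros $\zeta$ of $P$ with $|\zeta|\to\infty$ such that*
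$$\alpha_1,\alpha_2>0,\qquad r(\alpha_1+\alpha_2)-\max(\alpha_1,\alpha_2)\ge\kappa|\zeta|^p. \tag{A.3}$$

*Proof.* Write $P_d$ for the homogeneous part of degree $d$. Suppose $P_k$ has a zero $\zeta^0$ with both real parts positive. Since $s^{-k}P(s\,\cdot)\to P_k$ as $s\to\infty$, Hurwitz's theorem gives zeros $s(\zeta^0+o(1))$ of $P$. They satisfy (A.3) with $p=1$ and $r$ close to one.

Suppose there is no such zero. As $\zeta_1,\zeta_2$ range over the open right half-plane, $\zeta_2/\zeta_1$ takes every value outside $(-\infty,0]$. So a linear form without zeros there is a multiple of some $V_c$. We may therefore assume $P_k=V_{c_1}\cdots V_{c_k}$.

Consider the Puiseux expansions of the roots at infinity. If one has the form
$$\lambda_j(\xi)=-c_j\xi+a\xi^p(1+o(1)),\qquad a\ne0,\ 0<p<1,$$
continue it to the rays $\arg\xi=\pi/2+l\pi$, $l\in\mathbb Z$. The argument of $a\xi^p$ advances in steps $p\pi<\pi$, so its real part is positive on one of them. On that ray $\alpha_1=\alpha_2\asymp|\zeta|^p$, and (A.3) holds with $r=3/4$.

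Otherwise all $\lambda_j(\xi)+c_j\xi$ are bounded, so that
$$|P|\le C\prod_j(1+|V_{c_j}|)\quad\text{on }\mathbb C^2 .$$
Taking Fourier coefficients under $\zeta\mapsto e^{i\theta}\zeta$ gives the same bound for each $P_{k-l}$, $1\le l\le k$. If $V_c$ has multiplicity $\mu>l$, then in the coordinates $(V_c,\xi)$ the form $P_{k-l}$ has degree at most $k-\mu$ in $\xi$. Hence it is divisible by $V_c^{\mu-l}$.

Remove these factors from $P_{k-l}$ and from the list $V_{c_1},\dots,V_{c_k}$. There remain a list of $k'\ge l$ linear forms, each of multiplicity at most $l$, and a form of degree $k'-l$. It suffices to show that the products of $k'-l$ members of such a list span all forms of this degree.

This is clear for $k'=l$. For $k'>l$ the list has two distinct members $V,V'$, and every form of degree $k'-l$ can be written as $VF+V'F'$. Apply induction to $F$ with one copy of $V$ deleted, and to $F'$ with one copy of $V'$ deleted. ∎

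### A.3. Proof of Theorem 2.1

Assume $\mathcal M\neq\{0\}$. Let $\bar{\mathcal M}$ be the closure of its complex span for locally uniform convergence. It satisfies (2.1) with $2B_r$. It is stable under convolution with compactly supported measures and under differentiation of its smooth members. In particular, the smooth members are dense.

Let $\mathcal J$ be the ideal of complex polynomials $p$ with $p(D)\mathcal M=0$. By translation invariance, $p\in\mathcal J$ if and only if $p(D)g(0)=0$ for all smooth $g\in\bar{\mathcal M}$. We study the leading Taylor terms of these functions, as in de Boor and Ron (1990).

Let $\zeta$ be a common zero of the leading parts of all members of $\mathcal J$. If $p\in\mathcal J$ has degree at most $d$, then
$$p(D)(\zeta\cdot z)^d\big|_{z=0}=d!\,p_d(\zeta)=0 .$$
By finite-dimensional duality there is a smooth $g_d\in\bar{\mathcal M}$ with $g_d(z)=(\zeta\cdot z)^d+O(|z|^{d+1})$.

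Apply (2.1), at size $\varepsilon$, to $\sum_{d\le d_0}(s/\varepsilon)^dg_d/d!$. Let $\varepsilon\to0$ and then $d_0\to\infty$. We get
$$\sup_{[0,r]^2}|e^{s\zeta\cdot z}|\le2B_r\sup_I|e^{s\zeta\cdot z}|\qquad\text{for all }s>0 .$$
Thus $r(\alpha_1+\alpha_2)\le\max(0,\alpha_1,\alpha_2)$ for all $r<1$. It follows that $\alpha_1$ and $\alpha_2$ are not both positive.

The common zero set is therefore a proper homogeneous algebraic subset of $\mathbb C^2$. It is $\{0\}$ or a finite union of lines, and as in Lemma A.2 each line has the form $\{V_c=0\}$. By the Nullstellensatz, some product $V_{c_1}\cdots V_{c_k}$ lies in the ideal generated by the leading parts.

A nonzero homogeneous member of that ideal is itself the leading part of some $P\in\mathcal J$. Since $\mathcal M$ is real, we may replace the coefficients of $P$ by their real parts. ∎

### A.4. Proof of Theorem 2.2

If $g$ solves an equation in $\mathcal H(k,\Lambda)$, so does $g(\varepsilon\,\cdot)$ for $\varepsilon\le1$. Since $[0,1-3\delta]^2\subset I\cup Q_\delta$, Lemma A.1(a) proves sufficiency in both parts.

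For necessity, note that the functions $e^{\zeta\cdot z}$ with $\zeta$ as in (A.3) violate (2.1) at $\varepsilon=1$. So if $\bar{\mathcal M}$ contains $e^{\zeta\cdot z}$ for every zero $\zeta$ of $P$, then $P$ is a multiple of a polynomial (2.2). Taking real parts of the coefficients proves (b).

For (a), assume $\mathcal M\ne\{0\}$. Choose $P\in\mathcal J$ of least degree among those with a leading part $V_{c_1}\cdots V_{c_k}$. If $\mathcal M$ is invariant under dilations, then $\varepsilon^kP(\cdot/\varepsilon)\in\mathcal J$. Letting $\varepsilon\to0$ shows that the leading part belongs to $\mathcal J$.

Suppose now that $\mathcal M$ is generated by local effects. Let $R$ be an irreducible factor of $P$, normalised to be monic in $\lambda$. By minimality $P/R\notin\mathcal J$. Applying $(P/R)(D)$ to a suitable smooth local effect gives a nonzero smooth local effect $u\in\bar{\mathcal M}$ with $R(D)u=0$.

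In the coordinates $(t,x)$ put $G(t,\xi)=\int u(t,x)e^{-\xi x}dx$. This function is entire in $\xi$ and not identically zero, and $R(\partial_t,\xi)G=0$. Moreover
$$e^{\xi x}G(t,\xi)=\int u(t,x-x')e^{\xi x'}dx'\in\bar{\mathcal M},$$
because on any compact set only a bounded range of $x'$ contributes.

For $(\lambda,\xi)$ on the curve $R=0$, write $R(X,\xi)=(X-\lambda)R_{\lambda,\xi}(X)$. Then
$$R_{\lambda,\xi}(\partial_t)G(t,\xi)=F(\lambda,\xi)e^{\lambda t},$$
where $F$ is the restriction of an entire function. Hence $e^{\lambda t+\xi x}\in\bar{\mathcal M}$ whenever $F(\lambda,\xi)\ne0$.

If $F$ vanished on the whole curve, Lagrange interpolation would give $G(\cdot,\xi)=0$ whenever $R(\cdot,\xi)$ has simple roots. That is the case for all but finitely many $\xi$, so this is impossible. The regular part of an irreducible algebraic curve is connected, so $F\ne0$ on a dense subset of the curve. As $\bar{\mathcal M}$ is closed, it contains $e^{\zeta\cdot z}$ for every zero of $R$.

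This holds for every irreducible factor. So $P$ has the form (2.2), and its real part is a hyperbolic member of $\mathcal J$. ∎

### A.5. The stochastic error

Put $b=\min(\beta,1)>1/2$. The event $n'>n$ has exponentially small probability and all losses are bounded. We may therefore take the counts $\nu_E$ to be independent Poisson variables with means $\mu_E=(n/2)\int_Ef\asymp\log^2n$.

**Lemma A.3.** *Under (A1), the variable $Z=\|\tilde g-g\|_*$ satisfies $\mathrm EZ\le C$.*

*Proof.* Let $\nu$ be Poisson with mean $\mu$, and let $H_\nu=\sum_{i\le\nu}i^{-1}$. The derivative of $\mathrm EH_\nu$ in $\mu$ is $(1-e^{-\mu})/\mu$. Hence
$$\mathrm EH_\nu=\log\mu+\gamma+\int_\mu^\infty s^{-1}e^{-s}ds .$$
For large $n$, the truncation in Step 2 is inactive when $|\nu_E-\mu_E|\le\mu_E/2$. By the Cauchy–Schwarz inequality it changes the mean by $o(n^{-1})$. Denote cell averages by a bar. Since $g$ oscillates by $O(N^{-b})$ on a cell,
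$$\mathrm E\tilde g=\log\bar f+o(n^{-1})=\bar g+O(N^{-2b}).$$

For $\psi\in\Psi(\rho,h)$ we have $\|\psi\|_1\le C$, $\|\psi\|_\infty\le C/(\rho h)$ and $\|\nabla\psi\|_1\le C/h$. Also $\int\psi(\bar g-g)=\int(\psi-\bar\psi)(\bar g-g)$. Poincaré's inequality on each cell gives
$$\Big|\int\psi(\mathrm E\tilde g-g)\Big|\le CN^{-2b}+CN^{-1-b}h^{-1}\le C(n\rho h)^{-1/2}.$$
The last step uses $h\ge h_n$ and $b/2>1/4>1/(4\beta+2)$.

After truncation, the value of $\tilde g$ on $E$ is a bounded function of $\nu_E$ with Lipschitz constant $C/\mu_E$. Bernstein's inequality gives $\mathrm P(|\nu_E-\mu_E|>s)\le2e^{-s^2/(4\mu_E)}$ for $s\le\mu_E$. The centred value is therefore sub-Gaussian with variance parameter $C/(n|E|)$. By independence, $\int\psi(\tilde g-\mathrm E\tilde g)$ is sub-Gaussian with variance parameter $C\|\psi\|_2^2/n$, for every $\psi\in L^2(I)$.

The class $\Psi(\rho,h)$ has $L^2$-radius at most $C(\rho h)^{-1/2}$. Its parameters $(z,a,\rho c)$ range over two subsets of $\mathbb R^4$ of diameter at most $C\rho$, and the parametrisation is $Ch^{-2}$-Lipschitz in $L^2$. Its covering number at radius $\eta(\rho h)^{-1/2}$, $\eta\le1$, is thus at most $C(\rho/h)^6\eta^{-4}$.

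Dudley's entropy bound in its tail form (Vershynin, 2018, Theorem 8.1.6) now gives, for $s\ge1$,
$$\mathrm P\Big\{\sup_{\psi\in\Psi(\rho,h)}\Big|\int\psi(\tilde g-\mathrm E\tilde g)\Big|>Cs\Big(\frac{\ell(\rho,h)}{n\rho h}\Big)^{1/2}\Big\}\le2e^{-s^2\ell(\rho,h)} .$$
Since $\ell\ge1$ and $\sum_{\rho,h}e^{-\ell(\rho,h)}\le C$, summing and integrating in $s$ proves the lemma. ∎

### A.6. Upper bounds in Theorems 4.1 and 4.2

Let $u=\hat g-g$. It satisfies (A1) with $2L$, and $\|u\|_*\le2Z$. It solves an equation in $\mathcal H(m,(1+\Lambda)^2-1)$, where $m=2k$ for an unknown model and $m=k$ for a known one. In both cases $m\ge2$. We bound all errors deterministically in terms of $Z$ and then apply Lemma A.3.

The function $u_h=K_h*u$ solves the same equation on $(h/2,1)^2$, and there $|u-u_h|\le Ch^\beta$. Lemma A.1(b) gives
$$\sup_{T_\rho}|u_h|\le CZ\{\ell(\rho,h)/(n\rho h)\}^{1/2}.$$
Let $\delta$ be a power of $2$ in $[\delta_n,1/8]$. Every point of $Q_\delta\cap I$ belongs to some $T_\rho$ with $\delta\le\rho\le1/8$. Moreover $\ell(\rho,h)\le\ell(\delta,h)+2\log_2(\rho/\delta)$. Lemma A.1(a) therefore yields
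$$\sup_{Q_\delta}|u_h|\le CZ\,\delta^{1-m}\Big(\frac{\ell(\delta,h)}{n\delta h}\Big)^{1/2},\qquad h_n\le h\le\delta. \tag{A.4}$$

*The density.* We have $|\hat f-f|\le C|u|$. Taking a fixed $\delta\le(1-r)/3$ and $h=h_n$ in (A.4) proves the first bound of Theorem 4.1.

Next take $h=\delta=\delta_n$. Then $\ell=1$ and $\delta_n^{-m}n^{-1/2}\asymp\delta_n^\beta$, so $|u|\le C(1+Z)\delta_n^\beta$ on $Q_{\delta_n}$. Every $z\in\tilde I\setminus Q_{\delta_n}$ lies within distance $C\delta_n$ of a square of side $\delta_n$ contained in $Q_{\delta_n}$. On that square the Taylor polynomial of $u$ at $z$ is bounded by $C(1+Z)\delta_n^\beta$. Rescaling and the equivalence of norms on polynomials of bounded degree give the same bound at $z$. Thus
$$\sup_{\tilde I}|u|\le C(1+Z)\delta_n^\beta , \tag{A.5}$$
which proves the density bounds of Theorem 4.2.

*The masses.* Let $S\subset\tilde I$ be convex. Then
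$$\hat A(S)-A(S)=\int_S\omega u,\qquad\omega=\int_0^1e^{g+\theta u}d\theta,$$
and $\omega$ has bounded Hölder norm of order $b$. For $\delta$ as above put
$$S_\delta=S\cap\big([0,1-3\delta)^2\setminus[0,1-6\delta)^2\big),\qquad w=\omega1_{S_\delta}.$$
The set $S_\delta$ is a difference of two convex sets and has area at most $C\delta$. Hence
$$\|w\|_1\le C\delta,\qquad\|w(\cdot+a)-w\|_1\le C(|a|+\delta|a|^b).$$
If a signed measure $\mu$ has total mass zero and is supported in $hI$, it follows that
$$\Big|\int w\,(\mu*F)\Big|\le C\|\mu\|(h+\delta h^b)\sup_{S_\delta-\operatorname{supp}\mu}|F| . \tag{A.6}$$

Write convolution as a product and set $\Phi_h=3K_h^2-2K_h^3$. We have
$$\Phi_\delta u=(3K_\delta-2K_\delta^2)u_\delta,$$
$$(\Phi_h-\Phi_{2h})u=(K_h-K_{2h})\{(3-2K_h-2K_{2h})u_h+(3-2K_{2h})u_{2h}\},$$
$$(1-\Phi_{h_n})u=(1-K_{h_n})(1+2K_{h_n})(u-u_{h_n}).$$
With $h$ running over the powers of $2$ in $[h_n,\delta/2]$, these terms sum to $u$. On $S_\delta$ they involve $u_\delta$, $u_h$, $u_{2h}$ and $u-u_{h_n}$ only at points of $S_\delta-\delta I\subset Q_\delta$. By (A.4) and (A.6),
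$$\Big|\int wu\Big|\le CZ\delta^{1-m}\sum_{h_n\le h\le\delta}(h+\delta h^b)\Big(\frac{\ell(\delta,h)}{n\delta h}\Big)^{1/2}+Ch_n^{b+\beta}.$$
Now $(h+\delta h^b)(\delta h)^{-1/2}\le2(h/\delta)^{b-1/2}$ and $\ell(\delta,h)=\ell(\delta,\delta)+\log_2(\delta/h)$. Since $b>1/2$,
$$\Big|\int_{S_\delta}\omega u\Big|\le CZ\,\delta^{1-m}\{\ell(\delta,\delta)/n\}^{1/2}+Ch_n^{b+\beta}. \tag{A.7}$$
The same inequality $b>1/2$ gives $h_n^{b+\beta}\log n=o(n^{-1/2})$.

If $S\subset\tilde I_r$, then for large $n$ it is the union of the $S_\delta$ with $\delta\ge(1-r)/6$. For these $\ell(\delta,\delta)\le C$, and the second bound of Theorem 4.1 follows.

For general $S$ use $\ell(\delta,\delta)\le1+\log_2(\delta/\delta_n)$. Since $m\ge2$, the sum of (A.7) over $\delta$ is at most
$$C(1+Z)\delta_n^{1-m}n^{-1/2}\le C(1+Z)\delta_n^{\beta+1}.$$
The rest of $S$ has area at most $C\delta_n$, so by (A.5) it contributes at most the same order. The constants do not depend on $S$. This proves the remaining upper bounds. ∎

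### A.7. Lower bounds in Theorems 4.1 and 4.2

For a function $v$ on the square put $f_v=e^v/\int_Ie^v$. If $|v|,|v'|\le1$ on $I$, the Kullback–Leibler divergence between the two samples is at most $Cn\int_I(v-v')^2$. When this is bounded, Le Cam's two-point inequality bounds the minimax risk below by a constant times the distance between the targets (Tsybakov, 2009, Chapter 2). Since $\log f_0=\log2<L$, condition (A1) holds for $\log f_v$ whenever $v$ has small Hölder norm.

*Theorem 4.1.* Functions of $x$ alone solve $V_0^k(D)g=0$. Take of order $1/h_n$ smooth bumps in $x$ with disjoint supports in $(1-r,r)$, width $h_n$ and height $\eta h_n^\beta$. The resulting densities are separated by a multiple of $h_n^\beta$ on $\tilde I_r$. Their sample divergences from $f_0$ are at most $C\eta^2\log n$. For small $\eta$, Fano's inequality gives the first lower bound.

For the second, take $v=n^{-1/2}a(x)$ with $a\ge0$ smooth, nonzero and supported in $(r,1)$. On $S$ this changes only the normalising constant, and it changes $A(S)$ by order $n^{-1/2}$.

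*Theorem 4.2(a).* Let $\chi$ be smooth, zero on $(-\infty,-1]$, with $\chi^{(2k-1)}>0$ on $(-1,\infty)$. Put $\delta=n^{-1/(2\beta+4k)}$, $s=(x-1)/\delta$ and $q(\theta)=\theta^{k-1}(1-\theta)^{k-1}$. For $\theta\in\{0,1\}$ define
$$u_\theta(x,y)=\sum_{i=0}^{k-1}q^{(2k-2-i)}(\theta)\,y^i\chi^{(i)}(s-\theta y).$$
Then $V_0^k(D)u_0=0$, and $V_c^k(D)u_1=0$ for $c=\delta/(1+\delta)$. On the square both functions vanish for $x\le1-\delta$, and the functions $\delta^\beta u_\theta$ have bounded Hölder norm of order $\beta$. So for a small fixed $\eta>0$, the two densities with $v=\eta\delta^\beta u_\theta$ belong to $\mathcal F$, for every $\Lambda\ge0$.

The polynomial $q$ has degree $2k-2$ and zeros of order $k-1$ at $0$ and $1$. Integrating by parts $2k-1$ times gives
$$u_0-u_1=y^{2k-1}\int_0^1\chi^{(2k-1)}(s-\theta y)\,q(\theta)\,d\theta\ \ge0. \tag{A.8}$$
On $I$, this difference is $O(\delta^{2k-1})$ and is supported on a set of area $O(\delta^2)$. The sample divergence is therefore at most $Cn\delta^{2\beta+4k}=C$. The normalising constants differ by $O(\delta^{\beta+2k+1})$.

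On the rectangle $-1/4\le s\le0$, $1/2\le y\le1$, the difference (A.8) is bounded below by a positive constant. Hence the densities differ by order $\delta^\beta$ there. Since (A.8) is nonnegative everywhere, the reserves differ by at least a multiple of $\delta^{\beta+1}$. This proves both lower bounds.

*Theorem 4.2(b).* Use $u_0=y^{k-1}\chi(s)$, $u_1=0$ and $\delta=n^{-1/(2\beta+2k)}$. Both functions solve $V_0^k(D)u=0$. The sample divergence is at most $Cn\delta^{2\beta+2k}=C$, and the normalising constants differ by $O(\delta^{\beta+k+1})$. The targets are again separated by orders $\delta^\beta$ and $\delta^{\beta+1}$. ∎

### A.8. Proof of Theorem 4.3

Take $r$ and the zeros $\zeta$ from Lemma A.2. By (A.3), both $\alpha_1$ and $\alpha_2$ tend to infinity. For large $|\zeta|$,
$$\frac{|\int_Se^{\zeta\cdot z}dz|}{\sup_I|e^{\zeta\cdot z}|}=e^{-\max(\alpha_1,\alpha_2)}\prod_{i=1}^2\frac{|e^{r\zeta_i}-e^{\zeta_i/2}|}{|\zeta_i|}\ge\frac{e^{\kappa|\zeta|^p}}{4|\zeta|^2}\longrightarrow\infty .$$
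Taking real or imaginary parts, we find smooth real solutions $v$ with $\sup_I|v|\le1$ and $\int_Sv$ arbitrarily large.

Fix such a $v$. Since $P(0)=0$, both $f_0$ and $f_{v/\sqrt n}$ belong to $\mathcal F_P$ for large $n$. Their sample divergence is bounded by an absolute constant. Their values of $A(S)$ differ by
$$n^{-1/2}\Big(2\int_Sv-4|S|\int_Iv\Big)+O(n^{-1}).$$
Apply the two-point inequality, let $n\to\infty$, and then let $\int_Sv\to\infty$. ∎
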